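# Concentrated Data Treat Large Softmax Classifiers as Gaussian: A Sharp and Dimension-Free Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Softmax classifier has been said to treat concentrated data as if they were Gaussian, which is now known to fail in general. This paper asks the reverse question: for which random weights do concentrated data treat the *classifier* as if it were Gaussian? We prove that this happens exactly when the distribution of the score is asymptotically deterministic on every Gaussian input. The score on any concentrated input is then that of the mean weights plus an independent Gaussian variable. In every cumulant, the error is linear in the fluctuation of the quadratic forms of the weights. This bound is optimal and does not depend on the dimension. The result covers the Softmax classifier at every positive regularization level, even when the training data have only two moments.

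## 1 Introduction

The accuracy of a linear decision layer is governed by the score $w^\top x$, where $w$ is a trained weight vector and $x$ an independent test input. Both vectors are hard to describe: $x$ is the output of a deep network, and $w$ solves an implicit optimization problem.

Seddik, Louart, Couillet and Tamaazousti [SLCT21] model $x$ as a *concentrated random vector* and show that the Softmax weights inherit this concentration. They then treat $w^\top x$ as Gaussian, using a central limit theorem that holds for most directions of the sphere. Their supplementary material acknowledges that $w$ need not behave like a uniform direction, and the conclusion can indeed fail [ML24].

The present article asks which random directions may replace the uniform one. The mean of $w$ can point along a non-Gaussian feature of the data, so it has to be set apart. The question is then whether

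$$w^\top x\ \approx\ \mathbb E[w]^\top x+\text{an independent Gaussian variable}\tag{1}$$

holds in law, given $w$, for *every* concentrated $x$. If so, the weights matter only through their mean and covariance.

One necessary condition is immediate. For $x\sim\mathcal N(\mu,C)$, the score has conditional law $\mathcal N(w^\top\mu,w^\top Cw)$, so the linear and quadratic forms of $w$ must concentrate. We show that nothing else is needed.

The proof has two steps. Concentration alone yields a substitute for the Poincaré inequality, which bounds the cumulant tensors of $x$. The noncommutative Grothendieck inequality then reduces the cumulants of all orders to quadratic forms of $w$. Our conclusions are the following:

1. for bounded weights, (1) holds on all concentrated inputs if and only if the law of the score is asymptotically deterministic on all Gaussian inputs, whatever the dimension and the covariances;
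2. the error in each cumulant is at most a constant times the fluctuation of the quadratic forms of $w$, and Gaussian inputs attain this order;
3. the inner product of two independent isotropic concentrated vectors of $\mathbb R^p$ is Gaussian at the optimal Wasserstein rate $p^{-1/2}$;
4. the Softmax classifier satisfies (1), with an arbitrary additional convex penalty, if its training samples are either independent with bounded second moments, or jointly concentrated with dimension $O(n)$.

Section 2 reviews earlier work and Section 3 sets up the model. The results are stated in Section 4 and discussed in Section 5. Proofs are in the Supplementary Material.

## 2 Related Works

The Gaussian behavior of projections on uniform directions goes back to [Sud78, DF84]. See [Kla07] for convex bodies and [Bob03] for directions with random signs. Jiang, Lee and Vempala [JLV19] conjectured a version in which both the vector and the direction are log-concave. Liu [Liu26] derives it from recent estimates of Letwin, with the optimal rate in the 2-Wasserstein distance. That metric is stronger than ours, but the proof needs a Stein kernel. Such kernels exist under a Poincaré inequality [CFP19], whereas a concentrated vector may have none.

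For trained weights, a decomposition of the form (1) appears in [ML24] for linear factor mixtures. It appears in [YLTL26] for concentrated data, under the assumption that the estimator has Gaussian projections. Louart [Lou26] proves such Gaussianity for smooth, uniformly convex losses and quadratic penalties.

Closest to our work, Zhang, Louart, Tiomoko and Liao [ZLTL26, Theorem 2] prove (1), conditionally on $x$, for convex empirical risk minimizers with a scalar score. They assume independent samples, a Poincaré inequality and proportional dimensions, and leave weaker concentration hypotheses open. They also compute the mean and the prediction variance of the weights, which we do not. Our main theorem does not refer to any training procedure, and its condition on the weights is necessary as well as sufficient.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm. For matrices and tensors, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. A random vector $x$ has mean $\mu_x$ and covariance $C_x$. We write $\mathrm{sd}$ for the standard deviation, $\kappa_m$ for the $m$-th cumulant and $d_{\mathrm W}$ for the 1-Wasserstein distance. For a random tensor, $\|Z\|_{L^2}=(\mathbb E\|Z\|_F^2)^{1/2}$. Constants $C$ may change from line to line.

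## 3 Model setting

### 3.1 The Softmax classifier

Let $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ be the training data, with fixed labels $y_i\in\{1,\dots,k\}$, $k\ge2$. The weights $W=[w_1,\dots,w_k]\in\mathbb R^{p\times k}$ minimize

$$\mathcal L(W)=\frac1n\sum_{i=1}^n L_i(W^\top x_i)+\frac12\sum_{\ell=1}^k\lambda_\ell\|w_\ell\|^2+\Omega(W),\qquad L_i(z)=\log\sum_{j=1}^k e^{z_j}-z_{y_i}.$$

Here $\lambda=\min_\ell\lambda_\ell>0$. The function $\Omega$ is convex and lower semicontinuous, with values in $[0,\infty]$ and $\Omega(0)=0$. The classical Softmax classifier has $\Omega=0$, and $\ell_1$ penalties or convex constraints are allowed. Since $\mathcal L(W)\le\mathcal L(0)=\log k$,

$$\|W\|_F\le R\equiv\sqrt{2\log k/\lambda}.$$

### 3.2 Concentrated vectors as input

**Definition 1 (Concentrated vector).** We write $x\propto\mathcal E_q(\sigma)$ if, for every 1-Lipschitz real function $f$ and every $t\ge0$,

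$$\mathbb P(|f(x)-\mathbb Ef(x)|>t)\le2e^{-(t/\sigma)^q}.$$

**Remark 3.1.** A larger prefactor can be absorbed into $\sigma$, and $\mathcal E_2(\sigma)$ implies $\mathcal E_1(2\sigma)$. The class $\mathcal E_1$ thus contains the GAN data of [SLCT21]. It also contains every law with a bounded Poincaré constant, and it is strictly larger. For example, a standard Gaussian vector rounded to the grid $p^{-1/2}\mathbb Z^p$ is concentrated, but has neither a Poincaré inequality nor a Stein kernel.

**Assumption 1 (Test input).** The vector $x$ is independent of the weights, $x\propto\mathcal E_1(K)$, and $\|\mu_x\|\le K$.

For the Softmax classifier we use *either* of the next two assumptions. The training and test distributions may differ.

**Assumption 2 (Independent training data).** The $x_i$ are independent and $\|\mathbb E x_ix_i^\top\|\le K^2$. The dimension $p$ is arbitrary.

**Assumption 3 (Concentrated training data).** $X\propto\mathcal E_2(K)$ for the Frobenius norm, $\|\mathbb Ex_i\|\le K$ and $p\le Kn$. The columns may be dependent.

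We close this section with the main external tool.

**Theorem 3.2 (Noncommutative little Grothendieck inequality [Pis78, Haa85]).** *Let $\Phi$ be a bounded linear map from a $C^*$-algebra to a Hilbert space. There are states $\phi_1,\phi_2$ such that, for all $A$,*

$$\|\Phi(A)\|^2\le\|\Phi\|^2\big(\phi_1(A^*A)+\phi_2(AA^*)\big).$$

## 4 Main results

### 4.1 Determinism implies Gaussian fluctuations

Let $w\in\mathbb R^p$ be any random vector with $\|w\|\le1$. We measure its fluctuation by

$$\delta(w)\equiv\max\big\{\mathrm{sd}(w^\top Aw+b^\top w):\ A=A^\top,\ \|A\|\le1,\ \|b\|\le1\big\}.$$

The right-hand side of (1) is the random variable

$$s\equiv\mu_w^\top x+\sqrt v\,g,\qquad v\equiv\operatorname{Tr}(C_wC_x),$$

where $g\sim\mathcal N(0,1)$ is independent of $x$.

**Theorem 4.1 (Cumulants of the score).** *Let $\|w\|\le1$. Under Assumption 1, for every $m\ge1$,*

$$\big\|\kappa_m(w^\top x\mid w)-\kappa_m(s)\big\|_{L^2}\le(78K)^m\,m!\;\delta(w).\tag{2}$$

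*Conversely, for every such $w$ there are $m\in\{1,2\}$ and a Gaussian $x$, satisfying Assumption 1 with $K=2$, for which the left-hand side is at least $\delta(w)/3$.*

Thus, for each individual distribution of the weights, Gaussian inputs are already the worst case up to constants. The bound involves neither $p$ nor the spectra of $C_w$ and $C_x$. It leads to the announced characterization.

**Corollary 4.2 (Characterization).** *Let $w_n\in\mathbb R^{p_n}$ be random vectors with $\|w_n\|\le1$, in arbitrary dimensions. The following are equivalent, where $x_n$ is always independent of $w_n$ and limits are in probability.*

*(i) For every sequence of Gaussian $x_n$ with $\|\mu_{x_n}\|,\|C_{x_n}\|\le1$, there are deterministic laws $\nu_n$ such that $d_{\mathrm W}(\mathrm{Law}(w_n^\top x_n\mid w_n),\nu_n)\to0$.*

*(ii) $\delta(w_n)\to0$.*

*(iii) For every $K$ and every sequence $x_n$ satisfying Assumption 1 with constant $K$,*

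$$d_{\mathrm W}\big(\mathrm{Law}(w_n^\top x_n\mid w_n),\mathrm{Law}(s_n)\big)\to0.$$

**Remark 4.3 (Conditioning on the input).** Put $u=w-\mu_w$. The map $x\mapsto\mathbb E_ue^{\mathrm itu^\top x}$ is $|t|\delta(w)$-Lipschitz, so it concentrates around its mean. By (iii) applied to $u/2$, this mean is $e^{-t^2v/2}+o(1)$ when $\delta(w)\to0$. Hence (1) also holds conditionally on $x$, the form considered in [ZLTL26].

### 4.2 Optimal rate for concentrated weights

When the weights are themselves concentrated, we also control the Wasserstein distance and all Fourier frequencies.

**Theorem 4.4 (CLT for two concentrated vectors).** *Let $w\propto\mathcal E_1(\varepsilon)$, not necessarily bounded, and let $x$ satisfy Assumption 1. For an absolute constant $C$,*

$$\big\|\mathbb E[e^{\mathrm iw^\top x}\mid w]-\mathbb Ee^{\mathrm is}\big\|_{L^2}\le C\big(K\varepsilon+p(K\varepsilon)^3\big).\tag{3}$$

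*If $v>0$, the variable $S=(w-\mu_w)^\top(x-\mu_x)$ satisfies*

$$d_{\mathrm W}\big(\mathrm{Law}(S),\mathcal N(0,v)\big)\le C\,p(K\varepsilon)^3/v.\tag{4}$$

In particular, if $x,x'\propto\mathcal E_1(K)$ are independent and centered with identity covariance, then $x^\top x'/\sqrt p$ is within $CK^6/\sqrt p$ of $\mathcal N(0,1)$.

### 4.3 Logits and accuracy of the Softmax classifier

In this subsection, $k$, $\lambda$ and $K$ are fixed, and $C$ depends only on them.

**Proposition 4.5.** *Under Assumption 2, $\delta(W\xi/R)\le Cn^{-1/4}$ for every unit $\xi\in\mathbb R^k$. Under Assumption 3, $W\propto\mathcal E_1(C/\sqrt n)$ and $\delta(W\xi/R)\le Cn^{-1/2}$.*

Define the vector of equivalent logits

$$z\equiv\bar W^\top x+\Sigma^{1/2}g,\qquad\bar W\equiv\mathbb EW,\qquad\Sigma\equiv\mathbb E\big[(W-\bar W)^\top C_x(W-\bar W)\big],$$

where $g\sim\mathcal N(0,I_k)$ is independent of $x$.

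**Theorem 4.6 (Softmax logits).** *Let $x$ be a test input of class $\ell$ satisfying Assumption 1. Suppose that Assumption 2 or 3 holds, and set $\alpha=1/4$ or $\alpha=1/2$ respectively.*

1. *For every unit $\xi$ and every $m\ge1$,*
$$\|\kappa_m(\xi^\top W^\top x\mid W)-\kappa_m(\xi^\top z)\|_{L^2}\le C^m m!\,n^{-\alpha}.$$
2. *Under Assumption 3, for every $\xi\in\mathbb R^k$,*
$$\big\|\mathbb E[e^{\mathrm i\xi^\top W^\top x}\mid W]-\mathbb Ee^{\mathrm i\xi^\top z}\big\|_{L^2}\le C(\|\xi\|+\|\xi\|^3)/\sqrt n.$$
3. *If $\min_{j\ne\ell}(\Sigma_{\ell\ell}+\Sigma_{jj}-2\Sigma_{\ell j})$ stays bounded away from zero as $n\to\infty$, then in probability*
$$\mathbb P\big(\forall j\neq\ell:\ w_\ell^\top x>w_j^\top x\mid W\big)-\mathbb P\big(\forall j\ne\ell:\ z_\ell>z_j\big)\to0.$$

The contraction condition of [SLCT21] is not needed. All the non-Gaussianity of the logits is carried by the $k$ deterministic projections $\bar W^\top x$.

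### 4.4 Tightness of the results

*The mean term must be kept.* For $w=e_1$ we have $\delta(w)=0$, and the score is the first coordinate of $x$, which need not be Gaussian. Trained classifiers show the same effect [ML24].

*The rate in Theorem 4.4 is optimal.* Let $x,x'$ be independent, with i.i.d. coordinates equal to a Lipschitz function of a Gaussian variable, of mean 0, variance 1 and third moment $\gamma\ne0$. Take $w=x'/\sqrt p$. Expanding the characteristic function of this sum of independent terms gives

$$\mathbb E\sin(w^\top x)=-\frac{e^{-1/2}\gamma^2}{6\sqrt p}+O(1/p).$$

The left-hand sides of (3) and (4) are therefore at least of order $p^{-1/2}$.

*Quadratic forms do not suffice on the data side.* For $p$ a power of 4, $\mathbb R^p$ has $M=p/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm p^{-1/2}$ [CCKS97]. Let $w,w'$ be independent and uniform on these vectors and their opposites, and put $x=\sqrt p\,w'$. The spaces of traceless matrices that are diagonal in the respective bases are mutually orthogonal. Bessel's inequality then gives

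$$\operatorname{Var}(w^\top Aw)\le\|A\|_F^2/(Mp).$$

Hence $\delta(w)\to0$, and $\operatorname{Var}(x^\top Ax)\le2\|A\|_F^2$ as for a Gaussian vector. Yet $w^\top x=\pm1$ with probability $1-1/M$.

## 5 Concluding Remarks

For concentrated inputs, universality holds on the side of the weights. Once a linear classifier behaves deterministically on Gaussian data, no concentrated test distribution detects more than the mean and covariance of its weights in the limiting law of the score.

Two limitations remain. First, the sharp bound (2) concerns cumulants. For general weights we prove Wasserstein convergence without a rate, and we do not know whether a rate linear in $\delta(w)$ holds when $v$ is bounded below. Second, our results do not evaluate $\bar W$ and $\Sigma$, which depend on the training distribution.

# Supplementary Material

**Outline:** Subsection A.1 derives a Poincaré-type inequality from concentration, and Subsection A.2 uses it to bound cumulant tensors. Subsections A.3 and A.4 prove the results of Subsections 4.1 and 4.2. Section B treats the Softmax classifier.

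**Notation:** In Section A we put $u=w-\mu_w$. When proving upper bounds we rescale $x$ so that $K=1$. Integrating the tail bound then gives, for every 1-Lipschitz $f$,

$$\mathrm{sd}\,f(x)\le2,\qquad\mathbb E|f(x)-\mathbb Ef(x)|^3\le12.\tag{5}$$

## A Proofs of the main results

### A.1 A Poincaré-type inequality for concentrated vectors

**Lemma A.1.** *Let $x\propto\mathcal E_1(1)$. If $f$ is a polynomial, then*

$$\mathrm{sd}\,f(x)\le12\sum_{j\ge1}2^j\,\|\nabla^jf(x)\|_{L^2}.\tag{6}$$

*If $f$ has an $L$-Lipschitz gradient, then*

$$\mathrm{sd}\,f(x)\le24\,\|\nabla f(x)\|_{L^2}+48L.\tag{7}$$

For quadratic $f$, this is a variance form of the Hanson–Wright inequality of [Ada15].

*Proof.* Let $F$ be a closed set with $\mathbb P(x\in F)\ge\alpha$, and let $D$ be the distance from $x$ to $F$. Concentration gives $\alpha\le\mathbb P(D=0)\le2e^{-\mathbb ED}$ and $\mathbb P(D>\mathbb ED+\log8)\le1/4$. Hence

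$$\mathbb P\big(D\le r(\alpha)\big)\ge3/4,\qquad r(\alpha)\equiv\log(16/\alpha).$$

For a continuous $f$, put $\omega(x,r)=\max_{\|h\|\le r}|f(x+h)-f(x)|$. Subtracting a constant, assume that 0 is a median of $f(x)$. Let

$$q(\alpha)=\sup\{t\ge0:\ \mathbb P(f(x)_+\ge t)\ge\alpha\}.$$

Then $q(\alpha)=0$ for $\alpha>1/2$, and $\mathbb Ef(x)_+^2=\int_0^{1/2}q(\alpha)^2d\alpha$.

If $q(\alpha)>0$, take $F=\{f\ge q(\alpha)\}$. With probability at least $1/4$ we have both $f(x)\le0$ and $D\le r(\alpha)$. On that event $\omega(x,r(\alpha))\ge q(\alpha)$, so

$$q(\alpha)^2\le4\,\mathbb E\,\omega(x,r(\alpha))^2.$$

Integrate in $\alpha$, add the same bound for $-f$, and substitute $\alpha=16e^{-r}$. This gives

$$\operatorname{Var}f(x)\le128\int_0^\infty\mathbb E\,\omega(x,r)^2\,e^{-r}dr.$$

By Taylor's formula, $\omega(x,r)\le\sum_{j\ge1}r^j\|\nabla^jf(x)\|_F/j!$ in the first case, and $\omega(x,r)\le r\|\nabla f(x)\|+Lr^2/2$ in the second. Both claims follow from Minkowski's inequality, since $\sqrt{128}<12$ and $\int_0^\infty r^{2j}e^{-r}dr=(2j)!\le4^jj!^2$. ∎

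### A.2 Cumulant tensors of concentrated vectors

Let $\Lambda(\theta)=\log\mathbb Ee^{\theta^\top x}$, which is finite for $\|\theta\|<1$. Let $\mathcal K_m=\nabla^m\Lambda(0)$. This tensor is symmetric, and $\kappa_m(a^\top x)=\langle\mathcal K_m,a^{\otimes m}\rangle$. Write $\mathcal K_m(a,\cdot)$ for its contraction with $a$ in one index.

**Lemma A.2.** *Under Assumption 1 with $K=1$, for all $m\ge1$ and $a\in\mathbb R^p$,*

$$\|\mathcal K_m(a,\cdot)\|_F\le N_m\|a\|,\qquad N_m\equiv26^m(m-1)!.$$

For $m=3$, this is the quantity studied in [Eld13] for log-concave laws. Iterating a functional inequality on the derivatives of a polynomial is a known technique; see [AW15].

*Proof.* The case $m=1$ follows from $\|\mu_x\|\le1$. For $m\ge2$, introduce the Appell polynomials $P_m(x)$, with values in symmetric tensors, through the expansion at $\theta=0$

$$e^{\theta^\top x-\Lambda(\theta)}=\sum_{m\ge0}\langle P_m(x),\theta^{\otimes m}\rangle.$$

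We have $P_0=1$. The left-hand side has expectation 1, so $\mathbb EP_m(x)=0$ for $m\ge1$. Differentiating in $x_i$ multiplies the left-hand side by $\theta_i$. As the tensors $\theta^{\otimes m}$ span the symmetric tensors, for every symmetric $T$,

$$\partial_i\langle P_m(x),T\rangle=\langle P_{m-1}(x),T(e_i,\cdot)\rangle.$$

Let $c_m$ be the supremum of $\|\langle P_m(x),T\rangle\|_{L^2}$ over symmetric $T$ with $\|T\|_F\le1$. For $f=\langle P_m,T\rangle$, each entry of $\nabla^jf$ is the pairing of $P_{m-j}$ with a slice of $T$. Summing over the slices gives $\|\nabla^jf(x)\|_{L^2}\le c_{m-j}\|T\|_F$. By (6),

$$c_m\le12\sum_{j=1}^m2^jc_{m-j}\qquad(m\ge1).$$

Since $c_0=1$ and $12\sum_{j\ge1}13^{-j}=1$, induction gives $c_m\le26^m$.

Finally, $a^\top\nabla\Lambda(\theta)=\mathbb E[a^\top x\,e^{\theta^\top x-\Lambda(\theta)}]$. Comparing the terms of degree $m-1$ in $\theta$ gives, for symmetric $T$,

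$$\langle\mathcal K_m(a,\cdot),T\rangle=(m-1)!\;\mathbb E\big[a^\top x\,\langle P_{m-1}(x),T\rangle\big].$$

The second factor in the expectation is centered. By (5), the expectation is at most $2\|a\|\,26^{m-1}\|T\|_F$. ∎

### A.3 Proof of Theorem 4.1 and Corollary 4.2

Write $\delta=\delta(w)$. By definition $\|C_w\|\le\delta^2$, and $\operatorname{Tr}C_w\le1$. Hence

$$\|C_w\|_F\le\delta.\tag{8}$$

The next lemma turns the spectral-norm bound in the definition of $\delta$ into a bound that can be summed over many matrices.

**Lemma A.3.** *There is a positive semidefinite matrix $\rho$ of trace 1 such that, for every real symmetric $A$,*

$$\operatorname{Var}(u^\top Au)\le16\,\delta^2\operatorname{Tr}(\rho A^2).$$

*Proof.* For real symmetric $A$ with $\|A\|\le1$, the variable $u^\top Au$ differs by a constant from $2[w^\top(A/2)w-(A\mu_w)^\top w]$. Thus $\mathrm{sd}(u^\top Au)\le2\delta$. The same bound holds for every real $A$ of norm at most 1, by symmetrization.

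Define $\Phi(A)=u^\top Au-\mathbb Eu^\top Au$ on complex $p\times p$ matrices, with values in $L^2$. The entrywise real and imaginary parts of $A$ have norm at most $\|A\|$, so $\|\Phi\|^2\le8\delta^2$. Apply Theorem 3.2, and take for $\rho$ the real part of the density matrix of the state $(\phi_1+\phi_2)/2$. ∎

*Proof of Theorem 4.1.* Let $Q(a)=\langle\mathcal K_m,a^{\otimes m}\rangle$. Then

$$\kappa_m(w^\top x\mid w)=Q(w),\qquad\kappa_m(s)=Q(\mu_w)+v\,\mathbf 1_{m=2}.$$

For $m=1$ the difference is $u^\top\mu_x$, whose $L^2$ norm is at most $\delta$.

Let $m\ge2$ and $w_t=\mu_w+tu$, so that $\|w_t\|\le1$ for $t\in[0,1]$. Let $V$ be the random tensor of order $m-2$ obtained by contracting two indices of $\mathcal K_m$ with $uu^\top-C_w$. Taylor's formula gives

$$\begin{aligned}Q(w)-Q(\mu_w)=\ &u^\top\nabla Q(\mu_w)+m(m-1)\int_0^1(1-t)\,\langle V,w_t^{\otimes(m-2)}\rangle\,dt\\&+m(m-1)\int_0^1(1-t)\,\langle\mathcal K_m,C_w\otimes w_t^{\otimes(m-2)}\rangle\,dt.\end{aligned}$$

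*First term.* Lemma A.2 gives $\|\nabla Q(\mu_w)\|\le mN_m$. The $L^2$ norm of this term is therefore at most $mN_m\delta$.

*Second term.* Its absolute value is at most $\binom m2\|V\|_F$. For a multi-index $J$ of length $m-2$, let $A_J$ be the symmetric matrix obtained by fixing the last indices of $\mathcal K_m$ to $J$. The corresponding entry of $V$ is $u^\top A_Ju-\mathbb Eu^\top A_Ju$. Diagonalize $\rho=\sum_i\rho_ia_ia_i^\top$ with $(a_i)$ orthonormal. By Lemmas A.3 and A.2,

$$\mathbb E\|V\|_F^2\le16\delta^2\sum_i\rho_i\sum_J\|A_Ja_i\|^2=16\delta^2\sum_i\rho_i\|\mathcal K_m(a_i,\cdot)\|_F^2\le16\delta^2N_m^2.$$

*Third term.* For $m=2$ it equals $\langle C_x,C_w\rangle=v$. For $m\ge3$, contract one factor $w_t$ first. By the symmetry of $\mathcal K_m$, Lemma A.2 and (8),

$$|\langle\mathcal K_m,C_w\otimes w_t^{\otimes(m-2)}\rangle|\le\|\mathcal K_m(w_t,\cdot)\|_F\,\|C_w\|_F\le N_m\delta.$$

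Altogether, the left-hand side of (2) is at most

$$\Big(m+5\binom m2\Big)N_m\delta\le3m\cdot26^m\,m!\,\delta\le78^m\,m!\,\delta.$$

For the converse, take $(A,b)$ attaining $\delta(w)$ and split $A=A_+-A_-$ into its positive and negative parts. One of $b^\top w$, $w^\top A_+w$ and $w^\top A_-w$ has standard deviation at least $\delta/3$. These variables are the first two conditional cumulants of the score for $x\sim\mathcal N(b,A_\pm)$. By Gaussian concentration, these inputs satisfy Assumption 1 with $K=2$. ∎

*Proof of Corollary 4.2.* Clearly (iii) implies (i).

Assume (i), and let $w_n'$ be an independent copy of $w_n$. The Wasserstein distance between the score laws given $w_n$ and given $w_n'$ tends to zero in probability.

- For $x_n\sim\mathcal N(b_n,I)$ with $\|b_n\|\le1$, this distance is at least $|b_n^\top(w_n-w_n')|$.
- For $x_n\sim\mathcal N(0,A_n)$ with $0\preceq A_n\preceq I$, it is at least $\sqrt{2/\pi}\,\big|\,\|A_n^{1/2}w_n\|-\|A_n^{1/2}w_n'\|\,\big|$, by testing against $|\cdot|$.

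All these variables are bounded, so $\operatorname{Var}(b_n^\top w_n)\to0$ and $\operatorname{Var}(w_n^\top A_nw_n)\to0$. Applying this to the maximizers of $\delta(w_n)$, split as above, gives (ii).

Assume (ii). The laws of $s_n$, and those of $w_n^\top x_n$ given $w_n$, satisfy a common exponential tail bound. By Theorem 4.1 and a diagonal argument, every subsequence has a further subsequence with two properties: $\mathrm{Law}(s_n)$ converges weakly to some $\nu$, and almost surely all the cumulant differences in (2) tend to zero. Along it, the conditional moments of the score converge almost surely to those of $\nu$. Since $\nu$ has exponential tails, it is determined by its moments, so the conditional laws converge weakly to $\nu$. The common tail bound upgrades both convergences to $d_{\mathrm W}$. This proves (iii). ∎

### A.4 Proof of Theorem 4.4

As in [Liu26], we verify Stein's equation for $S$. Inequality (7) takes the place of a Stein kernel. Since $\|u^\top\mu_x\|_{L^2}\le2\varepsilon$, centering $x$ changes the left-hand side of (3) by at most $2\varepsilon$. We may thus assume $\mu_x=0$.

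*Step 1: an approximate Stein identity.* Let $h:\mathbb R\to\mathbb R$ satisfy $|h'|\le M_1$, with $h'$ being $M_2$-Lipschitz. We claim that

$$\big|\mathbb E[Sh(S)]-v\,\mathbb Eh'(S)\big|\le C\big(\sqrt p\,\varepsilon^2M_1+p\,\varepsilon^3M_2\big).\tag{9}$$

Put $H(x)=\mathbb E_uh'(u^\top x)$, $\beta=\mathbb EH(x)$ and

$$G(x)=\mathbb E_u[u\,h(u^\top x)]-\beta\,C_wx.$$

The left-hand side of (9) equals $|\mathbb E\,x^\top G(x)|$. By (5), it is at most $2\sum_i\mathrm{sd}\,G_i(x)$. The Jacobian of $G$ is

$$\nabla G(x)=\mathbb E_u\big[(uu^\top-C_w)\,h'(u^\top x)\big]+(H(x)-\beta)\,C_w.$$

We use three estimates.

- Applying (7) to $u/\varepsilon$ gives $\mathrm{sd}(u^\top Au)\le C\varepsilon^2\|A\|_F$ for symmetric $A$. By duality, the first matrix has Frobenius norm at most $C\varepsilon^2M_1$.
- The function $H$ is $2\varepsilon M_2$-Lipschitz, and $\|C_w\|_F\le4\sqrt p\,\varepsilon^2$. The second matrix therefore has $L^2$ norm at most $16\sqrt p\,\varepsilon^3M_2$.
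- Each $\nabla G_i$ is Lipschitz with constant at most $M_2\sup_{\|a\|=\|b\|=1}\mathbb E|u_i\,(u^\top a)(u^\top b)|\le12\varepsilon^3M_2$, by (5) and Hölder's inequality.

Apply (7) to each $G_i$ and use the Cauchy–Schwarz inequality:

$$\sum_i\mathrm{sd}\,G_i(x)\le24\sqrt p\,\|\nabla G(x)\|_{L^2}+Cp\,\varepsilon^3M_2.$$

This proves (9).

*Step 2: the Wasserstein bound.* For a 1-Lipschitz $f$, the equation

$$vh'(t)-th(t)=f(t)-\mathbb Ef(\sqrt v\,g)$$

has a solution with $M_1\le v^{-1/2}$ and $M_2\le2/v$, by [CGS11, Lemma 2.4] after scaling. Since $v\le16p\varepsilon^2$, inequality (9) gives (4).

*Step 3: the Fourier bound.* Let $\psi(t)=\mathbb Ee^{\mathrm itS}$. Apply (9) to $\cos(t\,\cdot)$ and $\sin(t\,\cdot)$, and use $2\sqrt p\,\varepsilon^2\le\varepsilon+p\varepsilon^3$. For $t\in[0,1]$,

$$|\psi'(t)+tv\psi(t)|\le C(\varepsilon+p\varepsilon^3).$$

Integrating against $e^{t^2v/2}$ gives $|\psi(1)-e^{-v/2}|\le C(\varepsilon+p\varepsilon^3)$. The map $u\mapsto\mathbb E_xe^{\mathrm iu^\top x}$ is 2-Lipschitz, so it is within $C\varepsilon$ of its mean $\psi(1)$ in $L^2$.

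It remains to separate the mean weights. For any complex function $\zeta$ with $\mathbb E|\zeta(u)|^2\le1$, the map $x\mapsto\mathbb E_u[\zeta(u)e^{\mathrm iu^\top x}]$ is $2\varepsilon$-Lipschitz. Its covariance with $e^{\mathrm i\mu_w^\top x}$ is thus at most $C\varepsilon$ in modulus. Taking the supremum over $\zeta$ gives

$$\big\|\mathbb E_xe^{\mathrm iw^\top x}-\mathbb Ee^{\mathrm i\mu_w^\top x}\;\mathbb E_xe^{\mathrm iu^\top x}\big\|_{L^2}\le C\varepsilon.$$

These three bounds prove (3). ∎

## B Extension to the Softmax classifier

### B.1 Fluctuations of the weights

We prove Proposition 4.5. The losses $L_i$ are nonnegative and convex, with $L_i(0)=\log k$ and $\|\nabla L_i\|\le\sqrt2$, and their gradients are 1-Lipschitz. Let $\mathcal B$ be the Frobenius ball of radius $R$. Fix $(A,b)$ as in the definition of $\delta$, and put

$$P(U)=R^{-2}(U\xi)^\top A\,U\xi+R^{-1}b^\top U\xi.$$

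This function is $3/R$-Lipschitz on $\mathcal B$. We must bound $\mathrm{sd}\,P(W)$.

*Under Assumption 2.* We use the standard device of reading $P(W)$ from a perturbed minimum. For $t\ge0$, let $F(t)=\min_{\mathcal B}(\mathcal L+tP)$. Strong convexity gives $\mathcal L(U)\ge F(0)+\frac\lambda2\|U-W\|_F^2$. Hence

$$-\frac{9t^2}{2\lambda R^2}\le F(t)-F(0)-tP(W)\le0.\tag{10}$$

Let $F_{-i}(t)$ be the same minimum without the $i$-th loss. Given the other samples, fix a minimizer $U\in\mathcal B$ of this reduced problem. Then

$$0\le F(t)-F_{-i}(t)\le\frac1nL_i(U^\top x_i)\le\frac1n\big(\log k+\sqrt2\,\|U^\top x_i\|\big).$$

By independence, $\mathbb E_{x_i}\|U^\top x_i\|^2\le K^2R^2$. The Efron–Stein inequality yields

$$\operatorname{Var}F(t)\le\sum_i\mathbb E\big(F(t)-F_{-i}(t)\big)^2\le C/n.$$

With (10), this gives $\mathrm{sd}\,P(W)\le C/(t\sqrt n)+Ct$ for all $t>0$. Take $t=n^{-1/4}$.

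*Under Assumption 3.* We follow the transfer of concentration of [SLCT21, YLTL26]. We have $\|\mathbb EX\|\le K\sqrt n$. A union bound over $1/4$-nets of the two unit spheres gives

$$\mathbb P(\|X-\mathbb EX\|>2t)\le2\cdot9^{p+n}e^{-t^2/K^2}.$$

Hence, for a large enough $C_0$, the matrix $X$ lies in the convex set $\mathcal X=\{\|X\|\le C_0\sqrt n\}$ with probability at least $1-2e^{-n}$.

The gradient of the data term of $\mathcal L$ is $\frac1nX\,\Gamma(X^\top W)$, where $\Gamma$ applies $\nabla L_i$ to the $i$-th row. Let $X,X'\in\mathcal X$ have minimizers $W,W'$. Strong monotonicity of the subdifferential gives

$$\lambda\|W-W'\|_F\le\frac1n\big\|X\Gamma(X^\top W)-X'\Gamma(X'^\top W)\big\|_F\le\frac{\sqrt2+C_0R}{\sqrt n}\,\|X-X'\|_F.$$

Let $\tilde W$ be the weights trained on the Frobenius projection of $X$ onto $\mathcal X$. The projection is 1-Lipschitz, so $\tilde W\propto\mathcal E_2(C/\sqrt n)$. Both $W$ and $\tilde W$ lie in $\mathcal B$, and they differ with probability at most $2e^{-n}$. Deviations of a 1-Lipschitz function on $\mathcal B$ do not exceed $2R$, and $e^{-n}\le e^{-t\sqrt n/(2R)}$ for $t\le2R$. It follows that $W\propto\mathcal E_1(C/\sqrt n)$. Applying this to a Lipschitz extension of $P$ from $\mathcal B$ gives $\mathrm{sd}\,P(W)\le C/\sqrt n$. ∎

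### B.2 Proof of Theorem 4.6

Note that $\operatorname{Tr}(C_{W\xi}C_x)=\xi^\top\Sigma\xi$. Part 1 follows from Proposition 4.5 and Theorem 4.1, applied to $w=W\xi/R$. Part 2 follows from (3), applied to $w=W\xi$ with $\varepsilon=C\|\xi\|/\sqrt n$ and $p\le Kn$.

For part 3, start from any subsequence. Extract a further one along which:

- $\bar W^\top x$ converges in law to some $\nu$;
- $\Sigma$ converges to some $\Sigma_\infty$;
- almost surely, the cumulant differences of part 1 tend to zero for all $m$ and all $\xi$ in a countable dense subset of the sphere.

Then $z$ converges in law to $\nu_\infty=\nu*\mathcal N(0,\Sigma_\infty)$. As in the proof of Corollary 4.2, the conditional law of $\xi^\top W^\top x$ converges almost surely to the corresponding marginal of $\nu_\infty$, for each of these $\xi$. The conditional laws of $W^\top x$ are tight, since $\|W\|_F\le R$. By the Cramér–Wold argument, they converge almost surely to $\nu_\infty$.

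The condition on $\Sigma$ ensures that $\nu_\infty$ gives no mass to the hyperplanes $\{z_\ell=z_j\}$, $j\ne\ell$. Both probabilities in part 3 therefore converge to $\nu_\infty(\forall j\ne\ell:\ z_\ell>z_j)$. As the initial subsequence was arbitrary, their difference tends to zero in probability. ∎
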